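# The Implicit Regularizer of Stochastic Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, SGD keeps moving after it has fitted the data, and it decreases the trace of the Hessian. We determine what Muon decreases. We first derive the small-step limit of mini-batch Muon, with momentum, along a manifold of interpolants of a smooth model. In general the limit is a diffusion. In two regimes it reduces to a gradient flow of the expected nuclear norm of the gradient noise. One regime is standard Muon on tall layers. The other allows any layer shape, with a smoothed polar map and a long momentum memory. For tall layers, Muon follows the same limiting path as preconditioned gradient descent on an explicit regularized loss, and step size, batch size and momentum enter through a single combination. In factorized matrix sensing the regularizer is the Schatten-1/2 penalty. We give a completion problem in which Muon moves from a flat interpolant to the rank-one target, while the limiting flow of SGD stays away from it.

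## 1 Introduction

A Muon step does not shrink with the gradient. If the momentum is $U\Sigma V^\top$, Muon [2] moves along

$$\operatorname{polar}(U\Sigma V^\top)=UV^\top .$$

Once the data are fitted, even slight noise therefore produces steps of full size.

Beneventano, Abdelmoneum and Poggio [1] start from two questions. Is Muon equivalent to gradient descent on a regularized loss, as is known in some regimes for SGD and Adam? How must its step size change with the batch size? They analyze a surrogate flow on the zero-loss manifold and a one-step noise criterion, and they propose a bias toward flat spectra. They leave the connection to the actual iterates open.

We answer both questions for the actual iterates on tall layers, in the regime used for SGD and Adam [5, 6]: label noise, a small step size $\eta$, and order $\eta^{-2}$ steps. If $f_1,\dots,f_n$ are the predictions on the training set, the regularizer is

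$$\mathbb E\sum_l\Big\|\sum_i g_i\nabla_{W_l}f_i\Big\|_*,\qquad g\sim N(0,I_n).$$

By duality, this is the Gaussian complexity of the linearized model over the spectral-norm ball in which Muon takes its steps.

**Contributions.**

- **A limit theorem.** We derive Muon's motion along the zero-loss manifold, with no alignment assumption (Theorem 1).
- **The regularizer.** We identify this motion with a gradient flow, with explicit error rates (Theorems 2 and 3). Some error is unavoidable (Proposition 1).
- **A scaling rule.** With ordinary momentum $\beta$ and batch size $B$, the invariant is $\eta\sqrt{(1+\beta)/((1-\beta)B)}$ (Corollary 1).
- **A low-rank bias.** In matrix sensing, Muon soft-thresholds singular values and can recover a target that SGD misses (Theorem 4).

> **Takeaway.** Flat updates need not produce flat weights. After interpolation, noise can push Muon toward low rank more strongly than it pushes SGD.

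## 2 How This Paper Was Written

An AI system produced the statements, proofs and text. No experiments were run. The results rest on the proofs in the appendix.

## 3 Related Work

**Implicit bias from label noise.** Blanc et al. [3] and Damian et al. [4] identified $\operatorname{tr}\nabla^2L$ as the regularizer of label-noise SGD. Li, Wang and Arora [5] derived the flow over $\eta^{-2}$ steps from Katzenberger's theorem [7], and [21] studies it in matrix sensing. The closest work is that of Li, Wen and Lyu [6]. They treat methods that multiply the momentum by a slowly updated preconditioner, and obtain $\operatorname{tr}(\operatorname{Diag}\nabla^2L)^{1/2}$ for Adam. Muon is outside this class because its step is nonlinear in the current noise.

**Implicit bias of Muon.** Known results include margin maximization [8, 9], uniform spectral growth in factorizations [10], and a spectral-norm constraint under weight decay [11]. Jacobs and Burkholz [13] find that small batches restore sequential learning. Cattaneo and Shigida [14] study how momentum modifies the loss through backward error analysis.

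**Noise and batch size.** Xie [12] shows that Muon's expected step linearizes under dominant Gaussian noise. Our equation (2) is a linear response of this kind. Paquette et al. [16] derive high-dimensional dynamics for linear regression. Dang, Wen and Malladi [15] derive a linear and a square-root candidate for the scaling rule, and find that neither works in all experiments.

**Summary of distinction.** We take the limit-map method from [5, 7]. Averaging over correlated noise is classical [18]. The preconditioner that appears below is a one-sided form of Shampoo, whose kinship with Muon is known [17]. To our knowledge, Muon's limit on the $\eta^{-2}$ time scale, its regularizer, and the consequences drawn here are new.

## 4 Setup

**Model.** The parameter is $\theta=(W_l)_l$, with $W_l\in\mathbb R^{d_l\times k_l}$ and $d_l\ge k_l$. Put $k=\sum_lk_l$. The predictions $f(\theta)\in\mathbb R^n$ are smooth. Write

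$$r=f-y,\qquad L=\tfrac12|r|^2,\qquad J=\partial f,\qquad J_{il}=\nabla_{W_l}f_i,\qquad f_x=\langle x,f\rangle .$$

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ denote Frobenius, operator and nuclear norms.

**The polar map.** For $\delta\ge0$ let $K(X)=\sum_l\operatorname{tr}(X_l^\top X_l+\delta^2I)^{1/2}$. Its gradient is

$$P(X)=\big(X_l(X_l^\top X_l+\delta^2I)^{-1/2}\big)_l,$$

with a pseudoinverse where needed. The exact polar map is the case $\delta=0$. Put $\mu(X)=\min_l\lambda_{\min}(X_l^\top X_l+\delta^2I)^{1/2}$.

**Muon with label noise.** Step $t$ draws a uniform batch of $B=pn$ examples, with coordinate projector $\mathsf B_t$. It perturbs the labels by $-\nu g_t$, where $\nu>0$ and $g_t\sim N(0,I_n)$. All draws are independent. Up to a positive factor, the gradient is

$$G_t(\theta)=p^{-1/2}J(\theta)^\top\mathsf B_t\big(g_t+r(\theta)/\nu\big).$$

For $\beta,\gamma\in[0,1)$ and $m_{-1}=0$, we use the two-parameter form of Muon [11]:

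$$\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)G_t(\theta_t),\\
c_t&=\sqrt\tau\,\big(\gamma m_{t-1}+(1-\gamma)G_t(\theta_t)\big),\\
\theta_{t+1}&=\theta_t-\eta P(c_t),
\end{aligned}\qquad\quad \frac1\tau=(1-\gamma)^2+\gamma^2\frac{1-\beta}{1+\beta}.\tag{1}$$

The normalizing factors have no effect when $\delta=0$. Ordinary momentum is $\gamma=\beta$, for which $\tau=(1+\beta)/(1-\beta)$. Nesterov momentum is $\gamma=\beta^2$. Unrolling gives $c_t=\sum_{j=0}^ta_jG_{t-j}(\theta_{t-j})$, where $a_j\ge0$, $\sum_{j\ge0} a_j=\sqrt\tau$ and $\sum_{j\ge0} a_j^2=1$.

**The frozen process.** Extend the noise to all $t\in\mathbb Z$ and hold $\theta$ fixed. Define

$$u_t=p^{-1/2}\sum_{j\ge0}a_j\mathsf B_{t-j}g_{t-j},\qquad \bar{\mathsf B}_t=p^{-1/2}\sum_{j\ge0}a_j\mathsf B_{t-j},$$

$$\xi_t=J^\top u_t,\qquad \bar c_t=\xi_t+J^\top\bar{\mathsf B}_tr/\nu,\qquad P_t=P(\bar c_t),\qquad F(\theta)=\mathbb EP_0 .$$

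Let $u^{[j]}$ be the sum of the first $j$ terms of $u_0$.

**Assumptions.** We work in an open set $\Omega$.

- **(A1)** $\Gamma=\{\theta\in\Omega:r=0\}$ is a smooth submanifold with tangent space $\ker J$.
- **(A2)** $\mathbb E\,\mu\big(J(\theta)^\top(u_0+\bar{\mathsf B}_0x)\big)^{-16}$ is locally bounded in $(\theta,x)\in\Omega\times\mathbb R^n$.

Under (A2), $F$ is $C^5$ and

$$F=\frac{\sqrt{\tau p}}{\nu}Mr+O(|r|^3),\qquad M=(\tau p)^{-1/2}\,\mathbb E\big[DP(\xi_0)J^\top\bar{\mathsf B}_0\big].\tag{2}$$

- **(A3)** On $\Gamma$, $\langle x,JMx\rangle>0$ for every nonzero $x\in\operatorname{range}J$.

Assumption (A2) is automatic for $\delta>0$, and (A3) is automatic for $p=1$ (Appendix A.1). Theorem 2 verifies both for tall layers.

By (A3), $\Gamma$ is a manifold of equilibria of $\dot\theta=-F(\theta)$ whose linearization contracts exponentially in the transverse directions. For such a $C^5$ field, the map $\Phi$ sending a point to the limit of its trajectory is defined and $C^3$ near $\Gamma$ [19].

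**Gradients and tracking.** Let $S\succeq0$, with $JSJ^\top$ positive on $\operatorname{range}J$. Put

$$\Pi=I-SJ^\top(JSJ^\top)^\dagger J,\qquad \operatorname{grad}_SR=\Pi S\nabla R .$$

The map $\Pi$ projects onto $\ker J$ along $\operatorname{range}(SJ^\top)$, and $\Pi S\succeq0$. For $S\succ0$, $\operatorname{grad}_S$ is the Riemannian gradient on $\Gamma$ in the metric $S^{-1}$. We measure the distance from Muon to a curve $z$ by

$$\operatorname{err}_T(z)=\limsup_{\eta\to0}\ \mathbb E\min\Big\{1,\ \sup_{s\le T}\big|\theta_{\lfloor s/(\tau\eta^2)\rfloor}-z(s)\big|\Big\}.$$

## 5 Theoretical Results

### 5.1 Dynamics on the Interpolation Manifold

*[Any batch size and momentum.]*

On $\Gamma$ define

$$\Sigma=\frac1\tau\sum_{j\in\mathbb Z}\mathbb E[P_0\otimes P_j],\qquad \Theta=\frac1\tau\sum_{j\ge1}\mathbb E\big[DP(\xi_0)\,\nabla^2f_{u^{[j]}}\,P_{-j}\big],\tag{3}$$

$$\mathbf b=\partial\Phi\,\Theta+\tfrac12\partial^2\Phi[\Sigma],\qquad \mathbf a=\partial\Phi\,\Sigma\,\partial\Phi^\top .$$

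**Theorem 1 (Slow limit of Muon).** *Assume (A1)–(A3). Let $\mathcal K\subset\Gamma$ be compact, let $\theta_0\in\mathcal K$, and stop Muon when it leaves a sufficiently small compact neighborhood $\mathcal N$ of $\mathcal K$. As $\eta\to0$, the processes $s\mapsto\theta_{\lfloor s/(\tau\eta^2)\rfloor}$ are tight. Every limit $\zeta$ is continuous and lies in $\Gamma$. Until it reaches $\partial\mathcal N$, it is a weak solution of*

$$d\zeta=\mathbf b(\zeta)\,ds+\mathbf a(\zeta)^{1/2}dw_s,$$

*where $w$ is a Brownian motion. The coefficients do not depend on the noise level $\nu$.*

*Proof sketch. Full proof in Appendix A.2.* The mean field conserves $\Phi$, so the first-order motion of $\Phi(\theta_t)$ averages to zero. We expand one step around the iterate from $\log^2\eta$ steps earlier. The second-order terms are the correlation sums (3). ∎

### 5.2 The Regularizer for Tall Layers

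*[Exact polar map, mini-batches, any momentum.]*

**Definition 1.** The model is *$(\Lambda,N)$-regular* on $\Omega$ if (A1) and the following conditions hold.

- **(R1)** $\|J\|,\|\partial J\|\le\Lambda$. On $\Gamma$, the nonzero singular values of $J$ are at least $1/\Lambda$.
- **(R2)** $\mathbb E\|\nabla^jf_g\|\le\Lambda\sqrt N$ for $j=1,2,3$, where $g\sim N(0,I_n)$.
- **(R3)** $p\ge1/\Lambda$, and $\lambda_{\min}\big(\sum_{i\in I}J_{il}^\top J_{il}\big)\ge N/\Lambda$ for every batch $I$ and layer $l$.

The number $N$ is the effective dimension of the gradient noise. If the first three derivatives of $f$ are bounded by $\Lambda$, then (R2) holds with $N=n$. Conditions (R1) and (R3) imply $d_l\ge N/\Lambda^3$, so for large $N$ the layers are tall. Define

$$H_l=\sum_iJ_{il}^\top J_{il},\qquad R=\sum_l\operatorname{tr}H_l^{1/2},\qquad SX=\big(X_lH_l^{-1/2}\big)_l .$$

On $\Gamma$, the $k_l\times k_l$ matrix $H_l$ is the partial trace of the Hessian block of layer $l$.

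**Theorem 2 (Implicit regularizer of Muon).** *Let $\delta=0$, let the model be $(\Lambda,N)$-regular, and put $\varepsilon=N^{-1/2}\log N$. There is a constant $C=C(k,\Lambda,\beta,\gamma)$, independent of $n$, $\nu$ and the $d_l$, such that for $N\ge C$, assumptions (A2) and (A3) hold, as do the following.*

*(i) **Mean step.** $\sqrt N\,\|M-SJ^\top\|\le CN^{-1/2}$.*

*(ii) **Drift and diffusion.** On $\Gamma$,*

$$\big|\mathbf b+\tfrac12\operatorname{grad}_SR\big|\le C\varepsilon,\qquad \operatorname{tr}\mathbf a\le C\varepsilon^2 .$$

*If $p=1$, the first bound improves to $C(1+\mathbb E\|\nabla^2f_g\|)N^{-1}\log N$.*

*(iii) **Trajectories.** Let $z:[0,T]\to\Gamma$ solve*

$$\dot z=-\tfrac12\operatorname{grad}_SR(z),\qquad z(0)=\theta_0,\tag{4}$$

*and let $\Omega$ contain the $1/\Lambda$-neighborhood of this curve. Then $\operatorname{err}_T(z)\le Ce^{CT}\varepsilon$.*

*Proof sketch. Full proof in Appendix A.3.* The Gram matrix of the momentum concentrates at $H_l$, so $P$ acts almost like $S$. We compare the coefficients of Theorem 1 with those of the linear update. For that update, the Itô correction is $-\frac12\operatorname{grad}_SR$ to leading order. ∎

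**A nonlinear example.** Let $f_i(W)=\phi(W^\top x_i)$, with orthonormal inputs, a fixed head $\phi$ with bounded derivatives, and $p=1$. Then $R$ is the nuclear norm of the matrix of backpropagated signals $\nabla\phi(W^\top x_i)$. The model is regular, with $N=n$, where these signals are bounded away from zero and have a uniformly nondegenerate second moment. The drift has natural size $n^{-1/2}$, and the improved error in (ii) is $O(n^{-1}\log^{3/2}n)$.

**Corollary 1 (Regularized descent and the scaling rule).** *In the setting of Theorem 2(iii), put*

$$h=\frac\eta\nu\sqrt{\frac{\tau B}{n}},\qquad \lambda=\frac{\eta\nu}2\sqrt{\frac{\tau n}{B}} .$$

*As $\eta\to0$, the deterministic iteration $\theta\leftarrow\theta-hS\nabla(L+\lambda R)$ converges to the curve (4), on the same clock $s=\tau\eta^2t$ as Muon. The weight $\lambda$, the step per example $h/B$, and the slow time per example $\tau\eta^2/B$ depend on the hyperparameters only through*

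$$\eta\sqrt{\tau/B}.$$

*Proof.* Near $\Gamma$ the iteration satisfies $L^+\le(1-ch)L+Ch\lambda^2$. Hence $L=O(\eta^2)$ and each step has length $O(\eta^2)$. Let $\Phi_0$ be the limit map of $-S\nabla L$. Each step changes $\Phi_0$ by $-h\lambda\,\partial\Phi_0S\nabla R+O(\eta^4)$. Since $h\lambda=\tau\eta^2/2$ and $\partial\Phi_0=\Pi$ on $\Gamma$, this is a consistent Euler scheme for (4). The last claim follows by substitution. ∎

At fixed momentum the rule is $\eta\propto\sqrt B$. If the momentum window is fixed in examples, so that $\tau\propto1/B$, the rule is $\eta\propto B$. Both candidates of [15] therefore come from one invariant in this regime.

### 5.3 The Regularizer for Arbitrary Layers

*[Full batch and long memory. With $\delta>0$, any layer shapes.]*

Define $R_\star=\mathbb EK(J^\top g)$ and $S_\star=\mathbb E\,DP(J^\top g)$. For $\delta=0$, $R_\star$ is the Gaussian complexity from the introduction.

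**Theorem 3 (Long memory).** *Let $p=1$ and assume (A1) and (A2). Let $z:[0,T]\to\Gamma$ solve $\dot z=-\frac12\operatorname{grad}_{S_\star}R_\star(z)$ with $z(0)=\theta_0$. Then*

$$\operatorname{err}_T(z)\le C\Big((1-\gamma)+\frac{\sqrt{1-\beta}}{1-\gamma}\Big),$$

*where $C$ does not depend on $\beta$, $\gamma$ or $\nu$.*

*Proof sketch. Full proof in Appendix A.4.* Successive inputs to $P$ are weakly correlated over a long window, so only the linear Hermite component of $P$ accumulates. The Itô correction contains a term that is not a gradient. The memory term $\Theta$ cancels it. ∎

**Interpretation.** The two regularizers agree where both theorems apply: estimate (12) below gives $R_\star=R+O(1)$, while $R$ has order $\sqrt N$. Replacing the nuclear norm in $R_\star$ by the entrywise $\ell_1$ norm gives $\sqrt{2/\pi}\operatorname{tr}(\operatorname{Diag}\nabla^2L)^{1/2}$, which is Adam's regularizer [6] up to a constant.

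### 5.4 No Exact Equivalence in General

**Proposition 1.** *Let $f_i(W)=\langle A_i,W\rangle$ on $\mathbb R^{d\times k}$, with $n\ge17$, $p=1$ and $\delta=0$. Suppose that $[A_1\cdots A_n]$ has full column rank and that $A_1^\top A_1$ is not proportional to $A_2^\top A_2$. For every $\beta$ and $\gamma$, the limit in Theorem 1 is a Brownian motion on $\Gamma$ with nonzero covariance.*

The proof is in Appendix A.5. Gaussian measurements satisfy the hypotheses almost surely when $k\ge2$ and $d\ge nk$. Thus no deterministic method reproduces Muon exactly, even in linear regression.

## 6 Consequences for Matrix Sensing

Let $f_i(U,V)=\langle A_i,UV^\top\rangle$ with $U,V\in\mathbb R^{d\times k}$. Then

$$H_U=V^\top\Big(\sum_iA_i^\top A_i\Big)V,\qquad H_V=U^\top\Big(\sum_iA_iA_i^\top\Big)U.$$

If both sums equal $NI$, then $R=\sqrt N\bar R$ and $S=\bar S/\sqrt N$, where

$$\bar R=\|U\|_*+\|V\|_*,\qquad \bar S(X,Y)=\big(X(V^\top V)^{-1/2},\ Y(U^\top U)^{-1/2}\big).$$

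Hölder's inequality for Schatten norms gives

$$\bar R\ge2\sum_i\sigma_i(UV^\top)^{1/2},\tag{5}$$

with equality for balanced factors, meaning $U^\top U=V^\top V$ [20]. So Muon penalizes $\sum_i\sqrt{\sigma_i}$, while label-noise SGD penalizes $\sum_i\sigma_i$.

**Theorem 4 (Low-rank bias).** *Run Muon with $\delta=0$ and any fixed $\beta,\gamma,\nu$.*

*(i) **Soft thresholding.** Fix $D=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_k)$, a time $0<T<\sigma_k$, and $p_0>0$. Fix $Q_U,Q_V\in\mathbb R^{d\times k}$ with orthonormal columns, and put*

$$z(s)=\big(Q_U(D-sI)^{1/2},\ Q_V(D-sI)^{1/2}\big).$$

*Let the $A_i$ have independent $N(0,1/d)$ entries, with $C\le n\le d/4$ and $p\ge p_0$. With probability at least $1-Ce^{-cn}$, for all labels and every interpolant $\theta_0$,*

$$\operatorname{err}_T(z)\le C\big(|\theta_0-z(0)|+\sqrt{n/d}+n^{-1/2}\log n\big).$$

*The constants do not depend on $n$ or $d$.*

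*(ii) **Separation from SGD.** Let $W(x)\in\mathbb R^{d\times d}$ have top-left block $\left(\begin{smallmatrix}1&2\\2&x\end{smallmatrix}\right)$ and zeros elsewhere. Observe every entry of the rank-one matrix $W(4)$ except entry $(2,2)$. Take $k=2$ and $p=1$. Start from a balanced factorization of $W(-1)$, whose two nonzero singular values are equal.*

*For every $\epsilon\in(0,1)$ there are $T$ and $C$, independent of $d$, such that the iterate at step $\lfloor T/(\tau\eta^2)\rfloor$ satisfies*

$$\limsup_{\eta\to0}\ \Pr\big(|UV^\top-W(4)|>\epsilon\big)\le Cd^{-1/2}\log d .$$

*For $d\ge40$, the limiting flow of label-noise SGD from the same start has $x\le3.5$ for all time.*

The proof is in Appendix A.6.

**Interpretation.** In (i), the product follows $\dot W=-\operatorname{polar}(W)$. This is the surrogate flow of [1] with its projection inactive. Here it arises from the algorithm itself, at speed $\tau\eta^2$ per step. Along it, the stable rank $\sum_i(\sigma_i-s)^2/(\sigma_1-s)^2$ strictly decreases unless all the $\sigma_i$ are equal.

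## 7 Discussion

**What the theorems prove.** They describe the iteration (1) over order $\eta^{-2}$ steps, which is long enough to change the interpolant. In two regimes they identify one regularizer, together with the metric and the speed at which it is decreased.

**What they do not claim.** The flow need not find a global minimizer of the regularizer. The theorems do not cover the initial fitting phase, so they are compatible with the uniform spectral growth found in [10].

**Limitations.** The limit $\eta\to0$ is taken first. The loss is quadratic, the label noise is fresh and Gaussian, and there is no weight decay. The constants in Theorem 2 depend on $k$ and on a lower bound for $B/n$. Theorem 3 does not include the default choices $\gamma=\beta$ and $\gamma=\beta^2$. For square layers with default momentum we obtain only the diffusion of Theorem 1, with $\delta>0$.

**Open problems.** We prove a scaling rule but do not locate the critical batch size at which it fails. That requires an analysis in which $h\|JSJ^\top\|$ stays of order one. A second problem is to continue the limit through points where a factor loses rank.

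## Appendix A: Proofs of Main Results

Put $\bar\beta=\max(\beta,1/2)$, so that $a_j\le C\bar\beta^j$. Put $\rho_j=\sum_ia_ia_{i+|j|}$. Then $\mathbb E[u_0u_j^\top]=\rho_jI$, $0\le\rho_j\le1$ and $\sum_{j\in\mathbb Z}\rho_j=\tau$.

### A.1 Preliminaries

**Polar bounds.** We have $|P|\le\sqrt k$ and $\|D^jP(X)\|\le C_{j,k}\,\mu(X)^{-j}$. For the second bound, append the rows $\delta I$ to reduce to $\delta=0$. Let $\tilde X$ be the symmetric dilation, and freeze $\mu=\mu(X)$. Locally, $P$ is a block of

$$\tfrac12\big[\operatorname{sign}(\tilde X-\mu/2)+\operatorname{sign}(\tilde X+\mu/2)\big].$$

Both arguments have spectrum at distance at least $\mu/2$ from zero. Now differentiate $\operatorname{sign}Y=\pi^{-1}\,\mathrm{p.v.}\!\int(Y-it)^{-1}dt$.

Use Taylor's theorem when $|X'-X|$ is less than half the relevant $\mu$, and the triangle inequality otherwise. This gives

$$\begin{aligned}
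|P(X')-P(X)|&\le C|X'-X|\,\mu(X)^{-1},\\
|P(X')-P(X)-DP(X)(X'-X)|&\le C|X'-X|^2\mu(X)^{-2},\\
\|DP(X')-DP(X)\|&\le C|X'-X|\big(\mu(X)^{-2}+\mu(X')^{-2}\big).
\end{aligned}\tag{6}$$

**The mean field.** Approximate $\delta$ from above. By (A2), the resulting smooth functions $(\theta,x)\mapsto\mathbb EP(J^\top(u_0+\bar{\mathsf B}_0x))$ are locally bounded in $C^6$. Their limit is therefore $C^5$. By dominated convergence, it can be differentiated under the expectation, and Gaussian integration by parts remains valid. The function is odd in $x$, which proves (2).

If $p=1$, then $M=S_\star J^\top$, and its columns satisfy

$$M_i=\mathbb E[g_iP(J^\top g)],\qquad \partial M_i=\mathbb E[g_i\,DP(J^\top g)\nabla^2f_g].\tag{7}$$

In this case $\langle x,JMx\rangle=\partial_t^2\,\mathbb EK(J^\top(g+tx))|_{t=0}$. When $J^\top x\ne0$, the function $K(J^\top\cdot)$ is convex and not affine on every line parallel to $x$. Its Gaussian average therefore has a positive second derivative along $x$, which is (A3).

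**Resampling.** For $j\ge1$, let a prime mean that all noise of index at most $-j$ is replaced by an independent copy. Then $\bar c_0-\bar c_0'=O(\bar\beta^j)$ in every $L^q$. By (6) and (A2),

$$P_0-P_0'=O(\bar\beta^j),\qquad DP(\bar c_0)-DP(\bar c_0')=O(\bar\beta^j)\qquad\text{in }L^4.\tag{8}$$

On $\Gamma$, the variable $P_{-j}$ is centered by symmetry and independent of $(\bar c_0',u^{[j]})$. So both series in (3) converge geometrically.

**Lemma 1 (Derivatives of a limit map).** *Let $\mathcal X=Mr+O(|r|^3)$ be a $C^5$ field whose $C^2$ coefficient $M$ satisfies (A3). Let $\Psi$ be the limit map of $-\mathcal X$. At a point of $\Gamma$, put $v_t=e^{-tMJ}v$. Then $\partial\Psi\,v=v_\infty$, $\partial\Psi\,\partial^2\mathcal X[v_\infty,v_\infty]=0$, and*

$$\partial^2\Psi[v,v]=-\int_0^\infty\Big(\partial\Psi\,\partial^2\mathcal X[v_t,v_t]+e^{-tMJ}\partial^2\mathcal X[v_\infty,v_\infty]\Big)dt.\tag{9}$$

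*If $M=SJ^\top$ with $S\succeq0$, then $\partial\Psi=\Pi$ and*

$$\partial^2\Psi[MM^\top]=-\Pi\sum_i\partial_{M_i}M_i .\tag{10}$$

*Proof.* The map $\Psi$ fixes $\Gamma$ and is invariant under the flow. One differentiation gives $\partial\Psi\,v=v_\infty$ and $\partial\Psi MJ=0$. A second gives

$$\partial^2\Psi[v,v]=\partial^2\Psi[v_t,v_t]-\int_0^t\partial\Psi\,\partial^2\mathcal X[v_s,v_s]\,ds.$$

Take a curve in $\Gamma$ with velocity $v_\infty$ and acceleration $\omega$. Differentiating $\mathcal X=0$ and $\Psi=\mathrm{id}$ along it gives

$$MJ\omega=-\partial^2\mathcal X[v_\infty,v_\infty],\qquad \partial^2\Psi[v_\infty,v_\infty]=(I-\partial\Psi)\omega=\int_0^\infty e^{-tMJ}MJ\omega\,dt.$$

These prove the first claims and (9).

If $M=SJ^\top$, then $\operatorname{range}(MJ)=\operatorname{range}M$, so $\partial\Psi=\Pi$ and $\Pi M=0$. Differentiating $\partial\Psi\,\mathcal X=0$ twice gives

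$$\partial^2\Psi[v,MJv]=-\Pi(\partial_vM)Jv.$$

Let $e$ be an eigenvector of the symmetric matrix $JM$, and take $v=Me$. If the eigenvalue is positive, dividing by it gives $\partial^2\Psi[Me,Me]=-\Pi(\partial_{Me}M)e$. If it is zero, then $Me=0$ and the same identity holds. Summing over an orthonormal eigenbasis gives (10). ∎

Multiplying a field by a positive constant does not change its limit map. By (2) and (9), $\partial\Phi$ and $\partial^2\Phi$ on $\Gamma$ are therefore determined by $M$ and $f$. In particular, they do not depend on $\nu$.

### A.2 Proof of Theorem 1

By (A1), (A3) and (2), we may choose $\mathcal N$ so that, near it, $\Phi$ is $C^3$ and $\langle\nabla L,F\rangle\ge cL$. Let $t_*$ be the exit time and $\ell=\lceil\log^2\eta\rceil$. Let $\mathcal F_t$ be generated by the noise before step $t$. Fix a smooth function $\phi$ and put $\psi=\phi\circ\Phi$. Then $\langle\nabla\psi,F\rangle=0$ identically.

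**Step 1: One increment.** Fix $t\ge\ell$ and work on the event $\{t_*>t-\ell\}$. Relabel time so that $t=0$, and put $z=\theta_{-\ell}$. Evaluate the frozen process at $z$, using a fresh copy of the noise before step $-\ell$. Given $\mathcal F_{-\ell}$, it has its stationary law.

For $0\le i\le\ell$ we have

$$\theta_{-i}-z=-\eta\sum_{j=i+1}^{\ell}P(c_{-j})=O(\eta\ell).$$

Gradients of age above $\ell/2$ have total weight smaller than any power of $\eta$. Put $Z_j=\sum_{i<j}a_i\,\partial G_{-i}(z)$. In every $L^q$,

$$c_{-j}-\bar c_{-j}=O(\eta\ell)\quad(j\le\ell/2),\qquad c_0-\bar c_0=-\eta\sum_{j=1}^\ell Z_jP(c_{-j})+O(\eta^2\ell^2).$$

Define the random linear forms

$$Y_jv=\nabla^2\psi[P_0,v]+\langle\nabla\psi,DP(\bar c_0)Z_jv\rangle,$$

with derivatives of $\psi$ taken at $z$. Taylor's theorem, (6) and (A2) give, in $L^1$,

$$\psi(\theta_1)-\psi(\theta_0)=-\eta\langle\nabla\psi,P_0\rangle+\frac{\eta^2}2\nabla^2\psi[P_0,P_0]+\eta^2\sum_{j=1}^\ell Y_jP(c_{-j})+O(\eta^3\ell^2).$$

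**Step 2: Averaging.** Take expectations given $\mathcal F_{-\ell}$. The first term has mean zero. Also $\mathbb EY_\infty v=\partial_v\langle\nabla\psi,F\rangle=0$ for fixed $v$.

By (8), $Y_j-Y_\infty'=O(\bar\beta^j)$ in $L^2$. The form $Y'_\infty$ is centered and independent of the noise of index at most $-j$. For any $v$ determined by that noise, it follows that

$$|\mathbb EY_jv|\le C\bar\beta^j\|v\|_{L^2}.$$

Apply this to $v=P(c_{-j})-P_{-j}$, which is always bounded and is $O(\eta\ell)$ for $j\le\ell/2$. Replacing every $P(c_{-j})$ by $P_{-j}$ and extending the sum to infinity changes its mean by $O(\eta\ell)$. In the original indices, on $\{t_*>t-\ell\}$,

$$\mathbb E[\psi(\theta_{t+1})-\psi(\theta_t)\mid\mathcal F_{t-\ell}]=\tau\eta^2\,\mathcal L\psi(\theta_{t-\ell})+O_{L^1}(\eta^3\ell^2),\tag{11}$$

where

$$\tau\mathcal L\psi=\tfrac12\mathbb E\nabla^2\psi[P_0,P_0]+\sum_{j\ge1}\mathbb EY_jP_{-j}.$$

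The series converges uniformly, so $\mathcal L\psi$ is continuous on $\mathcal N$.

On $\Gamma$, $Z_j$ equals $\nabla^2f_{u^{[j]}}$ plus a term whose only randomness is the batches. That term contributes nothing, because $DP(\xi_0)$ is even in the label noise and $P_{-j}$ is odd. Hence, on $\Gamma$,

$$\mathcal L\psi=\tfrac12\nabla^2\psi[\Sigma]+\langle\nabla\psi,\Theta\rangle=\langle\nabla\phi,\mathbf b\rangle+\tfrac12\nabla^2\phi[\mathbf a].$$

**Step 3: Staying near $\Gamma$.** The first two derivatives of $L^2$ are $O(L)$. Expanding its increment to first order as in Step 1 gives, with expectations restricted to $\{t_*>t-\ell\}$,

$$\begin{aligned}\mathbb E[L^2(\theta_{t+1})-L^2(\theta_t)]&\le\mathbb E\big[-2c\eta L(z)^2+C\eta^2\ell L(z)\big]+C\eta^3\\&\le-c\eta\,\mathbb EL(z)^2+C\eta^3\ell^2 .\end{aligned}$$

Sum over $O(\eta^{-2})$ steps and use $L(\theta_\ell)=O(\eta^2\ell^2)$. The expected sum of $L(\theta_t)^2$ before stopping is at most $C\ell^2$. Steps have length $O(\eta)$, so reaching $\{L\ge\epsilon\}$ contributes at least $c\epsilon^3/\eta$ to this sum. Therefore $\sup_tL(\theta_{t\wedge t_*})\to0$ in probability on this horizon. In the limit we may replace $\theta_t$ by $\Phi(\theta_t)$.

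**Step 4: The limit.** Let $t_1$ be a stopping time. Apply (11) to the coordinates of $\Phi$ and to $|\Phi|^2$, and sum over $t_1\le t-\ell<t_1+s/(\tau\eta^2)$. Shifting the endpoints by $\ell$ costs $O(\eta\ell)$. The stopped process $\Phi(\theta_t)$ thus has mean squared increment at most $Cs+o(1)$. Aldous's criterion gives tightness. The jumps are $O(\eta)$, so all limits are continuous.

Now multiply (11) by a bounded continuous function of the past, sum, and pass to the limit jointly with the rescaled exit time. This shows that $\phi(\zeta_s)-\int_0^s\mathcal L\psi(\zeta_{s'})\,ds'$ is a martingale up to the limiting exit time. At that time $\zeta\in\partial\mathcal N$. This is the martingale problem of the stated equation. ∎

**Lemma 2 (Tracking).** *Assume (A1)–(A3). Let the $\varrho$-neighborhood of a curve $z$ lie in $\Omega$, and suppose $|\theta_0-z(0)|\le\epsilon$. Suppose that for $s\le T$ and $\theta\in\Gamma$ with $|\theta-z(s)|<\varrho$,*

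$$|\mathbf b(\theta)-\dot z(s)|\le\epsilon+C_0|\theta-z(s)|,\qquad\operatorname{tr}\mathbf a(\theta)\le\epsilon^2 .$$

*Then $\operatorname{err}_T(z)\le Ce^{CT}\epsilon$, with $C=C(C_0,\varrho)$.*

*Proof.* We may assume $\epsilon<\varrho/4$. In Theorem 1, let $\mathcal K$ be the part of $\Gamma$ within $\varrho/2$ of the curve. Stop $\zeta$ when $|\zeta-z|$ reaches $\varrho/4$. Doob's and Gronwall's inequalities bound the expected maximal error up to that time by $Ce^{CT}\epsilon$. Markov's inequality gives a bound of the same form on the probability of stopping. Otherwise $\zeta$ stays in the interior of $\mathcal N$, and the stopping in Theorem 1 has no effect. ∎

### A.3 Proof of Theorem 2

Constants here depend only on $k,\Lambda,\beta,\gamma$. Write $\xi=\xi_0$, and read matrix products layer by layer.

Given the batches, $u_0$ and $u^{[j]}$ are centered Gaussians with covariance at most $I/p$. By Gaussian comparison and the equivalence of Gaussian moments, (R2) holds for them in every $L^q$, up to constants. Since $H_l=\mathbb E\xi_l^\top\xi_l$, we get $H_l\succeq cNI$ and $\|\partial^jH_l\|\le CN$ for $j\le2$.

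**Step 1: Negative moments.** Let $Y$ be layer $l$ of $J^\top(u_0+\bar{\mathsf B}_0x)$, and let $e\in\mathbb R^{k_l}$ be a unit vector. Condition on everything except $g_0$. Then $Ye$ is Gaussian. By (R1) and (R3), its covariance eigenvalues satisfy $\lambda_i\le C$ and $\sum_i\lambda_i\ge cN$. Concavity of the logarithm gives

$$\mathbb Ee^{-t|Ye|^2}\le\prod_i(1+2t\lambda_i)^{-1/2}\le(1+Ct)^{-cN}.$$

Integrating against $t^{q/2-1}$ gives $\mathbb E|Ye|^{-q}\le C_qN^{-q/2}$ for $N\ge C_q$.

We have $|Ye|\le2\mu(Y)$ on a spherical cap of radius $\mu(Y)/\|Y\|$. Therefore

$$\mu(Y)^{-16}\le C\|Y\|^{k_l-1}\int_{|e|=1}|Ye|^{-15-k_l}\,de .$$

Cauchy–Schwarz now proves (A2). At $x=0$ it gives $\mathbb E\mu(\xi)^{-16}\le CN^{-8}$.

**Step 2: Linearization.** Fix unit vectors $v,w$ in parameter space. In every $L^q$, $\xi$ and $\partial_v\xi$ are $O(\sqrt N)$. By (R1), $\xi^\top w$ and $(\partial_v\xi)^\top w$ are $O(1)$. Moreover,

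$$\xi_l^\top\xi_l-H_l=O(\sqrt N),\qquad \partial_v(\xi_l^\top\xi_l-H_l)=O(\sqrt N).\tag{12}$$

Indeed, each entry has the form $u_0^\top Qu_0-\operatorname{tr}Q$, with $|Q|\le C|J|\le C\sqrt N$. Given the batches, its Gaussian fluctuation is $O(|Q|)$. Its conditional mean is $\sum_ja_j^2\operatorname{tr}\big(Q(\mathsf B_{-j}/p-I)\big)$. This is $O(|Q|)$ by Hoeffding's inequality for the negatively associated batch indicators.

The map $\iota(X)=X^{-1/2}$ satisfies $\|D^j\iota(X)\|\le C\lambda_{\min}(X)^{-j-1/2}$. We have

$$P(\xi)-S\xi=\xi\big(\iota(\xi^\top\xi)-\iota(H_l)\big),$$

$$e_w:=(DP(\xi)-S)w=w\big(\iota(\xi^\top\xi)-\iota(H_l)\big)+\xi\,D\iota(\xi^\top\xi)[\xi^\top w+w^\top\xi].$$

The product rule, (12), Step 1 and Hölder's inequality give, in $L^2$,

$$P(\xi)-S\xi=O(N^{-1/2}),\qquad e_w=O(N^{-1}),\qquad \partial_ve_w=O(N^{-1}).\tag{13}$$

The operators $DP$ and $S$ are symmetric, and $\mathbb E\bar{\mathsf B}_0=\sqrt{\tau p}\,I$. Hence

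$$\langle w,(M-SJ^\top)x\rangle=(\tau p)^{-1/2}\,\mathbb E\langle e_w,J^\top\bar{\mathsf B}_0x\rangle .$$

So $M-SJ^\top$ and its derivative are $O(N^{-1})$ in operator norm. This proves (i). With (R1), it gives $\sqrt N\langle x,JMx\rangle\ge c|x|^2$ on $\operatorname{range}J$, which proves (A3).

**Step 3: The limit maps.** Put $M_0=SJ^\top$. Compare the fields $\sqrt NMr$ and $\sqrt NM_0r$. On $\Gamma$, their first two derivatives are bounded and differ by $O(N^{-1/2})$.

Let $E_t=e^{-t\sqrt NMJ}$ and $E_t^0=e^{-t\sqrt NM_0J}$. Along either linear flow, $\frac d{dt}|Jv_t|^2\le-c|Jv_t|^2$ and $|\dot v_t|\le C|Jv_t|$. Both flows are therefore bounded and converge at rate $Ce^{-ct}$. Duhamel's formula gives, uniformly in $t$,

$$E_t-E_t^0=-\int_0^tE_{t-s}\sqrt N(M-M_0)JE_s^0\,ds=O(N^{-1/2}).$$

The two integrands in (9) thus differ by $O(\min\{N^{-1/2},e^{-ct}\})$. Hence

$$\partial\Phi=\Pi+O(N^{-1/2}),\qquad \partial^2\Phi=\partial^2\Phi_0+O(\varepsilon),\qquad\|\Pi\|+\|\partial^2\Phi_0\|\le C.$$

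**Step 4: The correlation sums.** Resampling changes $\xi$ by $O(\bar\beta^j\sqrt N)$. By (6) and Step 1, it changes $P(\xi)$ by $O(\bar\beta^j)$ and $DP(\xi)$ by $O(\bar\beta^jN^{-1/2})$. So the $j$-th terms in (3) are $O(\bar\beta^{|j|})$, with nuclear norm used for $\Sigma$. There are also three bounds that are uniform in $j$.

- By (13), $\mathbb E[P_0\otimes P_j]=\rho_jM_0M_0^\top+O(N^{-1/2})$ in nuclear norm.
- In the $j$-th term of $\Theta$, replacing $DP(\xi)$ by $S$ gives zero, since $u^{[j]}$ is centered and independent of $P_{-j}$. Its pairing with $w$ is therefore $\mathbb E\langle e_w,\nabla^2f_{u^{[j]}}P_{-j}\rangle=O(N^{-1/2})$.
- Since $\Pi S\xi=0$, we have $\mathbb E|\partial\Phi P_0|^2=O(N^{-1})$. So each term of $\operatorname{tr}\mathbf a$ is $O(N^{-1})$.

Use these for $|j|\le C\log N$, and the geometric bound for larger $|j|$. This gives

$$\|\Sigma-M_0M_0^\top\|_*\le C\varepsilon,\qquad|\Theta|\le C\varepsilon,\qquad\operatorname{tr}\mathbf a\le C\varepsilon^2.$$

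**Step 5: The drift.** We have $\operatorname{tr}M_0M_0^\top=k$. Steps 3 and 4 and identity (10) give

$$\mathbf b=-\tfrac12\Pi\Big(S\sum_i\nabla^2f_i\,S\nabla f_i+\mathbb E[(\partial_{S\xi}S)\xi]\Big)+O(\varepsilon).$$

Differentiating $\operatorname{tr}H_l^{1/2}$ shows that $\sum_i\nabla^2f_i\,S\nabla f_i=\nabla R$.

The pairing of the second term with $w$ is $\sum_l\mathbb E\langle\xi_l^\top w_l,\partial_{S\xi}H_l^{-1/2}\rangle$. Each entry of $\partial_{S\xi}H_l^{-1/2}$ is a linear form in $\xi$ whose coefficient vector has norm $O(N^{-1})$. Since $\operatorname{Cov}\xi\preceq\Lambda^2I$, the pairing is $O(N^{-1})$. This proves the main bounds in (ii).

**Step 6: The improvement for $p=1$.** Put $\omega=1+\mathbb E\|\nabla^2f_g\|$. By (7), $Mu_0$ is the best linear approximation of $P_0$ in $L^2$. The Hermite expansion gives

$$\Sigma=\sum_{q\text{ odd}}\Big(\frac1\tau\sum_j\rho_j^q\Big)\Sigma_q,\qquad \Sigma_q\succeq0,\quad\Sigma_1=MM^\top,\quad\sum_q\Sigma_q=\mathbb E[P_0\otimes P_0].\tag{14}$$

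Thus $\|\Sigma-MM^\top\|_*\le\mathbb E|P_0-S\xi|^2=O(N^{-1})$. By (7) and (13),

$$\sum_i\partial_{M_i}M_i=\mathbb E[DP(J^\top g)\nabla^2f_g\,Mg]=S\nabla R+O(\omega/N).$$

The argument of Step 4 gives $\Theta=O(\omega N^{-1}\log N)$. Also $|S\nabla R|=O(\omega N^{-1/2})$, so $(\partial\Phi-\Pi)S\nabla R=O(\omega/N)$. Applying (10) to $\Phi$ itself, with $M=S_\star J^\top$, gives the improved bound.

**Step 7: Trajectories.** Write $\Pi S=S^{1/2}\Pi'S^{1/2}$, where $\Pi'$ is the orthogonal projector onto the kernel of $N^{1/4}JS^{1/2}$. This matrix is Lipschitz in $\theta$, and on $\Gamma$ its nonzero singular values are at least $c$. So $\Pi'$ is $C$-Lipschitz between points of $\Gamma$ in any ball contained in $\Omega$. The quantities $\sqrt NS$ and $\nabla R/\sqrt N$ are bounded and $C$-Lipschitz as well. Hence so is $\operatorname{grad}_SR$, and Lemma 2 proves (iii). ∎

### A.4 Proof of Theorem 3

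Let $\epsilon$ be the bracket in the statement. We may assume $\epsilon\le1/2$. By (1), $\tau^{-1}\le\epsilon^2$ and $\sum_{i\ge1}a_i^2\le\epsilon^2$. Cauchy–Schwarz gives $\rho_j\le\epsilon$ for $j\ne0$.

Here $M=S_\star J^\top$ does not depend on $\beta,\gamma,\nu$. By Lemma 1, neither do $\partial\Phi$ and $\partial^2\Phi$ on $\Gamma$. All constants below are uniform on a compact neighborhood of the curve in $\Gamma$.

**Step 1: Covariance.** By (14), $\Sigma=MM^\top+O(\epsilon^2)$. Since $\partial\Phi M=0$, we get $\operatorname{tr}\mathbf a=O(\epsilon^2)$.

**Step 2: Memory.** The vectors $u_0,u_{-j},u^{[j]}$ are jointly Gaussian, and the last two are independent. Therefore

$$\mathbb E[u^{[j]}\mid u_0,u_{-j}]=\frac{\sum_{i<j}a_i^2}{1-\rho_j^2}\,(u_0-\rho_ju_{-j}).$$

The prefactor is $1+O(\epsilon^2)$. Up to that factor, the $j$-th expectation in $\Theta$ equals

$$\mathbb E\big[\big(DP(\xi_0)\nabla^2f_{u_0}\big)P(\xi_{-j})\big]-\rho_j\,\mathbb E\big[DP(\xi_0)\big(\nabla^2f_{u_{-j}}P(\xi_{-j})\big)\big].$$

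Each expectation pairs an $L^2$ function of $u_0$ with one of $u_{-j}$. In such a pairing, the Hermite components of degree $q$ carry the factor $\rho_j^q$. By (7) and $\mathbb EP=0$, the first expectation is $\rho_j\sum_i\partial_{M_i}M_i+O(\rho_j^2)$. Since $\nabla R_\star=\mathbb E[\nabla^2f_gP(J^\top g)]$, the second is $S_\star\nabla R_\star+O(\rho_j)$.

Using $\sum_{j\ge1}\rho_j=(\tau-1)/2$, we obtain

$$\Theta=\tfrac12\sum_i\partial_{M_i}M_i-\tfrac12S_\star\nabla R_\star+O(\epsilon).$$

**Step 3: Cancellation.** By (10), $\frac12\partial^2\Phi[\Sigma]=-\frac12\partial\Phi\sum_i\partial_{M_i}M_i+O(\epsilon^2)$. Adding $\partial\Phi\,\Theta$ gives

$$\mathbf b=-\tfrac12\operatorname{grad}_{S_\star}R_\star+O(\epsilon).$$

The main term is $C^1$ on $\Gamma$, so Lemma 2 applies. ∎

### A.5 Proof of Proposition 1

Full column rank gives $\mu(J^\top g)\ge c|g|$, so (A2) holds for $n\ge17$. The model is linear, so $\Theta=0$ and $M$ is constant. By (9), $\partial^2\Phi=0$ on $\Gamma$. Thus $\mathbf b=0$ and $\mathbf a$ is constant.

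Suppose that $\mathbf a=0$. By (14), $\Sigma\succeq\tau^{-1}\mathbb E[P_0\otimes P_0]$. By continuity, $P(J^\top g)$ then lies in $\ker\partial\Phi$ for every $g\ne0$. This space has dimension $n$ and contains the $n$ independent matrices $P(A_i)$. Hence $P(A_1+A_2)=\sum_ix_iP(A_i)$ for some scalars $x_i$. Cancelling $[A_1\cdots A_n]$ on the left gives

$$\big((A_1+A_2)^\top(A_1+A_2)\big)^{-1/2}=x_1(A_1^\top A_1)^{-1/2}=x_2(A_2^\top A_2)^{-1/2}.$$

So $A_1^\top A_1$ and $A_2^\top A_2$ are proportional, a contradiction. ∎

### A.6 Proof of Theorem 4

In both parts, $\sum_iA_i^\top A_i$ and $\sum_iA_iA_i^\top$ will equal $N(I+O(N^{-1/2}))$. We work where the singular values of $U$ and $V$ are bounded above and below. There, once regularity is checked, Theorem 2(ii) gives

$$\mathbf b=-\tfrac12\operatorname{grad}_{\bar S}\bar R+O(\varepsilon).$$

The main term is Lipschitz, as in Step 7 of Appendix A.3.

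**Part (i).** Take $N=n$. Standard Gaussian norm and singular-value bounds give the following with probability at least $1-Ce^{-cn}$.

- $\|\sum_ix_iA_i\|\le C|x|$ for all $x$.
- The $nd\times d$ stacks of the $A_i$ and of the $A_i^\top$ have singular values $\sqrt n+O(1)$.
- The stacks over each batch have singular values at least $\sqrt B/2$. Each batch fails with probability at most $2e^{-cdB}$, and there are at most $2^n$ batches.
- $|\sum_ix_iA_iQ_V|\ge|x|/4$ for all $x$, since this map is a $dk\times n$ Gaussian matrix and $n\le d/4$.
- $\sum_i\langle A_i,Q_UQ_V^\top\rangle^2\le4kn/d$.

The first bound controls the derivatives of $f$. The fourth makes $J$ uniformly surjective along $z$, and hence on a neighborhood of fixed radius. The third gives (R3). So the model is regular on that neighborhood.

Direct differentiation gives $\dot z=-\frac12\bar S\nabla\bar R(z)$ and $(J\dot z)_i=-\langle A_i,Q_UQ_V^\top\rangle$. Therefore

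$$\big|\dot z+\tfrac12\operatorname{grad}_{\bar S}\bar R(z)\big|=\big|\bar SJ^\top(J\bar SJ^\top)^{-1}J\dot z\big|\le C\sqrt{n/d}.$$

The field $\operatorname{grad}_{\bar S}\bar R$ is Lipschitz on the whole neighborhood, because $J$ is uniformly surjective there. Lemma 2 gives the claim.

**Part (ii), regularity.** Take $N=d$. Both measurement sums equal $dI-e_2e_2^\top$. If $UV^\top=W(x)$ with $x<4$, then $U$ and $V$ are supported on their first two rows and are invertible there. These pairs form a five-dimensional manifold $\Gamma$ that does not depend on $d$.

On $\Gamma$, $J$ is the direct sum of a surjection $\mathbb R^8\to\mathbb R^3$ and $d-2$ copies each of multiplication by these two invertible blocks. This gives (A1). It also gives (R1) and (R3) near compact subsets of $\Gamma$, uniformly in $d$. Condition (R2) holds because the $d\times d$ matrix of label noise has expected operator norm $O(\sqrt d)$.

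**Part (ii), the flow.** For $x<4$, the nonzero eigenvalues of $W(x)$ have sum $1+x$ and product $x-4<0$. Hence

$$\varphi(x):=(\sqrt{\sigma_1}+\sqrt{\sigma_2})^2=\sqrt{(x-1)^2+16}+2\sqrt{4-x},$$

$$\varphi'(x)=\frac{x-1}{\sqrt{(x-1)^2+16}}-\frac1{\sqrt{4-x}}<0.$$

The inequality is immediate for $x\le1$. For $1<x<4$ it follows from $(x-1)^2(4-x)\le4$.

Suppose that $\bar R$ has a critical point on $\Gamma$. Differentiating along $(Ue^{tX},Ve^{-tX^\top})$ gives $(U^\top U)^{1/2}=(V^\top V)^{1/2}$. The inequality $\bar R\ge2\sqrt{\varphi(x)}$ from (5) is then an equality at this point, so both sides have the same differential. Since $dx\ne0$ on $\Gamma$, this forces $\varphi'(x)=0$, a contradiction.

The set $\{\bar R\le\bar R(\theta_0),\ x\le4-\epsilon/2\}$ is compact in $\Gamma$ and contains no critical point. The flow $\dot z=-\frac12\operatorname{grad}_{\bar S}\bar R$ therefore reaches $x=4-\epsilon/2$ at a finite time $T$. Neither the flow nor $T$ depends on $d$. Lemma 2 and Markov's inequality give the probability bound.

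**Part (ii), SGD.** The limiting flow of label-noise SGD is a gradient flow of $\operatorname{tr}\nabla^2L$ on $\Gamma$ [5]. Here

$$(d-1)(|U|^2+|V|^2)\le\operatorname{tr}\nabla^2L\le d\,(|U|^2+|V|^2).$$

Also $|U|^2+|V|^2\ge2\|UV^\top\|_*$, with equality at the balanced start. Along the flow, therefore,

$$\sqrt{(x-1)^2+16}=\|W(x)\|_*\le\frac d{d-1}\|W(-1)\|_*=\frac{2\sqrt5\,d}{d-1}.$$

For $d\ge40$ this forces $x\le3.5$. The flow stays in a compact subset of $\Gamma$, so it exists and obeys this bound for all time. ∎
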